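# A Dichotomy for the Propagation of Log-Concave Linear Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of log-concave linear belief functions is added to the Gaussian ones, and the result is closed under combination, marginalization and limits. We determine exactly when this produces every log-concave linear belief function. The answer depends on one number, the roughness, defined by an inequality among four values of a density. Propagation never increases the greatest roughness present, whatever the size of the network. Roughness is least precisely for Gaussian belief functions, and a set generates all log-concave linear belief functions precisely when its roughness has no finite bound. One logistic distribution is therefore enough, whereas no gamma distribution of shape greater than one is.

## 1. INTRODUCTION

Dempster (1990) treated linear equations, normal distributions and ignorance as belief functions of one kind. Liu (1995, 1999) proved that these Gaussian belief functions satisfy the axioms of Shenoy and Shafer (1990), so that they can be propagated in a join tree with Gaussian messages. The Gaussian theory has since been related to convex analysis (Stein and Samuelson 2023), completely axiomatized (Stein et al. 2024), and extended by discrete variables (Torres-Ruiz et al. 2025).

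This work leaves open what happens to the messages when another continuous distribution is admitted. If that distribution is log-concave, the messages stay log-concave (Prékopa 1973). Do they stay in some smaller class, or can a large enough network approximate any log-concave belief? The difficulty is marginalization. A network may have arbitrarily many hidden variables, so an obstruction must survive integration in every dimension.

This article answers the question. For a log-concave density $f$ and points $x,y$ inside its support, put

$$m=\frac{f\left(\frac{x+y}{2}\right)}{\sqrt{f(x)f(y)}}\ge 1,\qquad b=\frac{f(x)\,f(2y-x)}{f(y)^2}\le 1. \tag{1}$$

The *roughness* $\kappa(f)$ is the least $K\ge 8$ such that

$$1-b\le K(m-1)\quad\text{for all such }x,y, \tag{2}$$

and it is infinite if no such $K$ exists. We prove that for each $K\ge8$ the belief functions satisfying (2) are closed under combination, marginalization and limits. For $K=8$ they are Liu's Gaussian belief functions. Conversely, a set of log-concave linear belief functions for which no single $K$ works generates all of them. We also bound the distance of every univariate marginal from normality, and we determine which sets can enforce an inequality constraint.

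The closest earlier results are the refinements of Prékopa's theorem. Marginalization preserves strong log-concavity (Brascamp and Lieb 1976) and certain other convex conditions on the Hessian of $-\log f$ (Ross and Witt Nyström 2022). Inequality (2) is instead linear in ratios of density values, one of them taken outside the segment from $x$ to $y$. It resembles a local form of the engulfing property (Gutiérrez and Huang 2000), and it is affine invariant, like self-concordance (Nesterov and Nemirovskii 1994).

Our proof uses the drift of Föllmer (1985) and the device of averaging drifts, by which Borell (2000) and Lehec (2013) derive the Prékopa–Leindler inequality. The new step is an exact identity, valid also for negative weights. The question itself has analogues for Boolean factors (Bulatov et al. 2013) and for Gaussian quantum operations (Lloyd and Braunstein 1999). Yates et al. (2026) study, to first order, how non-Gaussianity evolves under belief propagation.

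All belief functions below are log-concave and have parallel flats as focal elements. We give no bound on the size of the approximating networks, and we do not decide in general whether one given belief function generates another.

Sections 2 and 3 give two representations of these belief functions. Section 4 proves the identity, and Section 5 uses it to reduce marginalization to combination. Section 6 treats roughness and Section 7 treats inequality constraints. The main theorem is proved in Section 8.

## 2. REPRESENTATION IN CONFIGURATION SPACE

The configuration space is $\mathbb R^d$, and a variable is a linear functional on it. A *log-concave linear belief function*, from now on simply a *belief function*, is the distribution of a random flat $X+N$. Here $N$ is a fixed subspace, the no-opinion space, and $X$ is a log-concave random vector in $N^\perp$. The variables that vanish on $N$ form the belief space. The belief function is Gaussian when $X$ is Gaussian, possibly degenerate.

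Log-concave distributions are preserved by affine maps and weak limits, and each has a log-concave density on the affine hull of its support (Borell 1974, 1975). We take the upper semicontinuous version of this density, extend it to be constant along $N$, and set it to zero elsewhere. The belief function is then identified with a function $f=e^{-V}$, up to a positive factor. In suitable affine coordinates,

$$f(c,u,w)=\mathbf 1\{c=0\}\,f_0(u),\qquad 0<\int f_0<\infty. \tag{3}$$

We are certain about $c$, uncertain about $u$, and have no opinion about $w$. Any of the three groups may be empty. We call $f_0$ the *core*, write $\operatorname{dom}f=\{f>0\}$, and write $\operatorname{ri}$ for relative interior. The functions $V$ that occur are the closed proper convex functions that are constant along a subspace and have bounded sublevel sets modulo that subspace.

We use four operations.

(1) *Vacuous extension* replaces $f$ by $f\circ A$, where $A$ is an affine surjection.

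(2) *Combination* is $f\oplus g=fg$, defined when $\operatorname{ri}\operatorname{dom}f$ meets $\operatorname{ri}\operatorname{dom}g$. This is Dempster's rule in Liu's form: certainties are pooled and the conditioned densities are multiplied. The no-opinion spaces are intersected.

(3) *Marginalization* takes the image of the random flat under an affine surjection. It includes changes of coordinates. In suitable coordinates, the core of a marginal is an ordinary marginal density of the core.

(4) A *limit* is taken with $N$ fixed and $X_k\to X$ in distribution.

A *calculus* is a class of belief functions, in all dimensions, that contains the Gaussian ones and is closed under these operations. We write $\langle\Gamma\rangle$ for the smallest calculus containing a set $\Gamma$. It contains every message in every network built from members of $\Gamma$ and Gaussian belief functions. We call $\Gamma$ *universal* if $\langle\Gamma\rangle$ contains all belief functions.

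## 3. REPRESENTATION BY PROFILES

Let $\Lambda_n=\{\lambda\in\mathbb R^n:\sum\lambda_i=1\}$, with negative coordinates allowed. Let $f$ be an upper semicontinuous log-concave function. Its *profile* at the base points $x_1,\dots,x_n\in\operatorname{ri}\operatorname{dom}f$ is

$$\Phi_f(\lambda;x)=\frac{f(\sum_i\lambda_ix_i)}{\prod_i f(x_i)^{\lambda_i}},\qquad\lambda\in\Lambda_n. \tag{4}$$

Multiplying $f$ by the exponential of an affine function does not change (4). A belief function has the same profiles as its core and as its vacuous extensions. The profile of $f\oplus g$ is the product of the profiles of $f$ and $g$. Conversely, every finite product of profiles is a profile of the combination of the corresponding belief functions, placed on separate variables.

The profiles of Gaussian belief functions are the functions

$$G(\lambda)=\exp\tfrac12\Big(\sum_i\lambda_i|z_i|^2-\Big|\sum_i\lambda_iz_i\Big|^2\Big), \tag{5}$$

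where $z_1,\dots,z_n$ lie in a real Hilbert space.

An $n$-point *law* is an inequality

$$\sum_{j=1}^{J}c_j\,\Phi(\lambda^j)\ge c,\qquad c_j\ge0,\quad\lambda^j\in\Lambda_n. \tag{6}$$

We say that $f$ *obeys* the law if all its $n$-point profiles satisfy it.

**Lemma 1.** Fix a law.

(i) If $f$ obeys it, then (6) also holds for base points anywhere in $\operatorname{dom}f$.

(ii) Suppose that positive log-concave functions $f_k$ obey it, that $f_k\to f$ on $\operatorname{ri}\operatorname{dom}f$, and that $\limsup f_k\le f$ on the affine hull of $\operatorname{dom}f$. Then $f$ obeys it.

(iii) Let $f$ represent a log-concave random vector $X$. Let $f_\varepsilon$ be the density of $X+\sqrt\varepsilon\,Z$, where $Z$ is an independent standard normal vector. If every $f_\varepsilon$ obeys the law, so does $f$.

*Proof:* For (i), approach each base point along a segment from $\operatorname{ri}\operatorname{dom}f$. The denominators in (4) converge, because a closed convex function is continuous along such segments (Rockafellar 1970, Corollary 7.5.1). By upper semicontinuity, the upper limit of each numerator is at most its value at the limiting point. Since $c_j\ge0$, the inequality survives. The same comparison proves (ii).

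For (iii), let $\gamma_\varepsilon$ be the centered normal density with covariance $\varepsilon I$. In orthogonal coordinates as in (3),

$$f_\varepsilon(c,u)=\gamma_\varepsilon(c)\,(f_0*\gamma_\varepsilon)(u). \tag{7}$$

The core $f_0$ is bounded, upper semicontinuous, and continuous inside its domain. So (ii) applies after division by $\gamma_\varepsilon(0)$. ∎

## 4. GAUSSIAN SMOOTHING AS MIXING

A convolution is a mixture of translates, but normalizing the translates as in (4) spoils that representation. The next theorem gives a different mixture, which respects the normalization at all $n$ base points at once.

**Theorem 1.** Let $V$ be convex and bounded below on $\mathbb R^d$, with Lipschitz gradient. Let $F=e^{-V}$, and let $f$ be the convolution of $F$ with a nondegenerate centered normal density. For any $x_1,\dots,x_n$ there are random points $Z_1,\dots,Z_n$ and a random Gaussian profile $G$ such that

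$$\Phi_f(\lambda;x)=\mathbb E\big[\Phi_F(\lambda;Z)\,G(\lambda)\big]\qquad\text{for all }\lambda\in\Lambda_n. \tag{8}$$

*Proof:* After a linear change of coordinates the normal density is standard. Let $B$ be a Brownian motion, and put

$$V_t(x)=-\log\mathbb E\,F(x+B_{1-t}),\qquad 0\le t\le1.$$

Thus $e^{-V_0}=f$ and $V_1=V$. The function $V_t(x)$ is jointly continuous. For $t<1$ it is smooth and satisfies

$$\partial_tV_t+\tfrac12\Delta V_t=\tfrac12|\nabla V_t|^2. \tag{9}$$

Each $V_t$ is convex, by Prékopa's theorem. If $\nabla V$ is $L$-Lipschitz, then $e^{L|x|^2/2-V_t(x)}$ is an average of log-convex functions of $x$, and so is log-convex. Hence $\nabla V_t$ is also $L$-Lipschitz. Convexity and joint continuity show that $\nabla V_t(0)$ is bounded in $t$. The equations

$$dX^i_t=dB_t-p^i_t\,dt,\qquad p^i_t=\nabla V_t(X^i_t),\qquad X^i_0=x_i,$$

all driven by the same $B$, therefore have unique strong solutions on $[0,1]$. Since $\nabla V_t$ is monotone, $|X^i_t-X^j_t|\le|x_i-x_j|$.

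Fix $\lambda\in\Lambda_n$, and put

$$Y_t=\sum_i\lambda_iX^i_t,\qquad \bar p_t=\sum_i\lambda_ip^i_t,\qquad g_t=\nabla V_t(Y_t).$$

Because $\sum\lambda_i=1$, we have $dY_t=dB_t-\bar p_t\,dt$. Itô's formula and (9) give

$$dV_t(X^i_t)=-\tfrac12|p^i_t|^2dt+p^i_t\cdot dB_t,$$

$$dV_t(Y_t)=\big(\tfrac12|g_t|^2-g_t\cdot\bar p_t\big)dt+g_t\cdot dB_t.$$

Define $M_t$ by

$$\log M_t=\sum_i\lambda_iV_t(X^i_t)-V_t(Y_t)+\frac12\int_0^t\Big(\sum_i\lambda_i|p^i_s|^2-|\bar p_s|^2\Big)ds.$$

Substitution yields

$$d\log M_t=(\bar p_t-g_t)\cdot dB_t-\tfrac12|\bar p_t-g_t|^2dt,$$

first for $t<1$ and then, by continuity, up to $t=1$. Moreover,

$$|\bar p_t-g_t|\le L\sum_i|\lambda_i|\,|X^i_t-Y_t|\le L\sum_{i,j}|\lambda_i\lambda_j|\,|x_i-x_j|.$$

So $M_t/M_0$ is a stochastic exponential with bounded integrand, and $M_0=\mathbb E M_1$.

This is (8), with $Z_i=X^i_1$ and with $G$ given by (5) for the paths $z_i=p^i\in L^2([0,1];\mathbb R^d)$. Neither $Z$ nor these paths depend on $\lambda$. ∎

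## 5. MARGINALIZATION IN TERMS OF COMBINATION

Let $\mathcal M_n(\Gamma)$ be the set of finite products of $n$-point profiles of members of $\Gamma$ and of Gaussian belief functions. These profiles are available without integrating out any variable. We now show that hidden variables cannot break a law that they satisfy.

**Theorem 2.** A law is obeyed by every member of $\langle\Gamma\rangle$ if and only if it holds on $\mathcal M_n(\Gamma)$.

*Proof:* Necessity was noted in Section 3. For sufficiency, let $\mathcal H$ be the set of functions $\Lambda_n\to[0,\infty)$ that satisfy every law valid on $\mathcal M=\mathcal M_n(\Gamma)$. It is closed under finite-valued expectations and under passage to larger functions.

It is also closed under products. If $\Psi\in\mathcal M$, then replacing $c_j$ by $c_j\Psi(\lambda^j)$ turns a law valid on $\mathcal M$ into another such law. Hence $\mathcal H\mathcal M\subseteq\mathcal H$. This inclusion shows that the same replacement is allowed for $\Psi\in\mathcal H$, and so $\mathcal H\mathcal H\subseteq\mathcal H$.

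Let $\mathcal C$ be the class of belief functions whose $n$-point profiles all lie in $\mathcal H$. It contains $\Gamma$ and the Gaussian belief functions. It is closed under combination, vacuous extension and changes of coordinates. We show in three steps that it is a calculus.

(1) *Smoothing.* Let $F=e^{-V}\in\mathcal C$ be a density on $\mathbb R^d$, and let $\gamma$ be a nondegenerate centered normal density. The Moreau envelopes

$$V^k(x)=\min_z\{V(z)+\tfrac k2|x-z|^2\}$$

are convex, have Lipschitz gradients, and increase to $V$ (Rockafellar and Wets 1998, Theorems 1.25 and 2.26). They are bounded below by $\min V$.

Given base points $x_i$, let $z_i$ be the minimizers. Using $\sum\lambda_iz_i$ as a candidate at $\sum\lambda_ix_i$ gives

$$\Phi_{e^{-V^k}}(\lambda;x)\ge\Phi_F(\lambda;z)\,G(\lambda),$$

where $G$ is the Gaussian profile of the vectors $\sqrt k\,(x_i-z_i)$. By Lemma 1(i) the right side lies in $\mathcal H$, and hence so does the left side.

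By Theorem 1, the profiles of $e^{-V^k}*\gamma$ lie in $\mathcal H$. These functions converge pointwise to $F*\gamma$, so $F*\gamma\in\mathcal C$ by Lemma 1(ii). By (7), $f_\varepsilon\in\mathcal C$ also when $f\in\mathcal C$ represents a degenerate random vector.

(2) *Marginals.* It suffices to treat cores. Let $F(x,y)\in\mathcal C$ be a density with $y\in\mathbb R^l$, and let $g$ be its marginal on $x$. Let $\gamma$ have covariance $\varepsilon I$ in $x$ and $TI$ in $y$. As $T\to\infty$,

$$(2\pi T)^{l/2}(F*\gamma)(x,0)=\iint\gamma_\varepsilon(x-x')\,e^{-|y|^2/2T}F(x',y)\,dy\,dx'\ \uparrow\ g_\varepsilon(x).$$

Every profile of the left side is a profile of $F*\gamma$. Lemma 1(ii) gives $g_\varepsilon\in\mathcal C$, and Lemma 1(iii) gives $g\in\mathcal C$.

(3) *Limits.* We may work in $N^\perp$. Let members $X_k$ of $\mathcal C$ converge to $X$ in distribution. The smoothed densities $\mathbb E\,\gamma_\varepsilon(x-X_k)$ lie in $\mathcal C$ by step (1), and they converge pointwise to $\mathbb E\,\gamma_\varepsilon(x-X)$. Parts (ii) and (iii) of Lemma 1 show that $X$ lies in $\mathcal C$.

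Thus $\mathcal C\supseteq\langle\Gamma\rangle$. ∎

In particular, suppose a class defined by laws contains the Gaussian belief functions and is closed under Dempster's rule. Then it is automatically closed under marginalization.

## 6. PROPAGATION OF ROUGHNESS

For two base points $x,y$ we write $\Phi(s)$ for the profile at $\lambda=(1-s,s)$. It is log-concave, with $\Phi(0)=\Phi(1)=1$. The numbers in (1) are $m=\Phi(\frac12)$ and $b=\Phi(2)$, so (2) is the law

$$\Phi(2)+K\,\Phi(\tfrac12)\ge K+1. \tag{10}$$

This defines $\kappa(f)$ for every belief function. For nonempty $\Gamma$, put $\kappa(\Gamma)=\sup_{f\in\Gamma}\kappa(f)$.

A Gaussian profile has the form $e^{cs(1-s)}$ with $c\ge0$. Since $1-e^{-2c}\le2c\le8(e^{c/4}-1)$, it satisfies (10) for every $K\ge8$. If two profiles satisfy (10), so does their product, because

$$1-b_1b_2\le(1-b_1)+(1-b_2)\le K(m_1-1)+K(m_2-1)\le K(m_1m_2-1).$$

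Hence (10) holds on $\mathcal M_2(\Gamma)$ for every finite $K\ge\kappa(\Gamma)$, and Theorem 2 gives the following.

**Theorem 3.** For every nonempty set $\Gamma$ of belief functions, $\kappa(\langle\Gamma\rangle)=\kappa(\Gamma)$.

**Example 1.** Let $f(x)=x^\alpha e^{-x}$ on $x>0$, with $\alpha>0$. This is the gamma distribution of shape $\alpha+1$. By scaling we may take $y=1$ and $x=1+r$, with $r>-1$. Then

$$b=(1-r^2)_+^{\alpha},\qquad m=\Big(1-\frac{r^2}{(2+r)^2}\Big)^{-\alpha/2}. \tag{11}$$

The ratio $R=(1-b)/(m-1)$ decreases for $r\ge1$, so let $r\le1$. Put $v=\alpha r^2/(2(2+r)^2)$. Then $v\ge\alpha r^2/18$ and $m-1\ge v(1+v/2)$.

If $\alpha<1$, then $1-b\le r^2$ and $R\le18/\alpha$. If $\alpha\ge1$, then $1-b\le\alpha r^2$ and

$$R\le\frac{8+10r_+}{1+\alpha r^2/36}\le8+\max_{r\ge0}\Big(10r-\frac{2\alpha r^2}{9}\Big).$$

In both cases $\kappa(f)\le8+113/\alpha$.

The ratio extends continuously to $\alpha>0$, $-1\le r\le1$, with value $8$ at $r=0$ and $0$ at $r=-1$. So $\kappa(f)$ is continuous in $\alpha$. Taking $r=1$ shows that it tends to infinity as $\alpha\to0$. Every value in $(8,\infty)$ is therefore the roughness of a gamma distribution.

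The bound $8+113/\alpha$ also holds for beta and Dirichlet densities whose exponents are at least $\alpha$, and for Wishart densities $(\det X)^\alpha e^{-\operatorname{tr}AX}$. Their two-point profiles are products of gamma profiles, in the last case by simultaneous diagonalization.

**Example 2.** Write $\delta(x,h)=V(x+h)+V(x-h)-2V(x)$. For the base points $x-h$ and $x+h$,

$$m=e^{\delta(x,h)/2},\qquad b=e^{-\delta(x+h,2h)}. \tag{12}$$

Let $V=|x|^p$ with $1<p<\infty$. Then $\delta(x,h)/h^2$ extends to a positive continuous homogeneous function of $(x,h)\ne0$. Hence $\log(1/b)\le C_p\log m$ for some constant $C_p$, and $\kappa(e^{-|x|^p})<\infty$.

We next show that roughness controls the distance from the Gaussian calculus. Point masses count as normal distributions.

**Theorem 4.** There is an absolute constant $C$ with the following property. If $f\in\langle\Gamma\rangle$, then the distribution of each variable in the belief space of $f$ is at total variation distance at most $C\sqrt{\kappa(\Gamma)-8}$ from the set of normal distributions. In particular, $\kappa(f)=8$ if and only if $f$ is Gaussian.

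*Proof:* It suffices to prove a bound $C\sqrt\varepsilon$ when $\kappa(\Gamma)\le8+\varepsilon$ and $\varepsilon>0$ is below a small absolute constant. The distribution of the variable lies in $\langle\Gamma\rangle$. Unless it is a point mass it has a density, which is approximated in total variation by its Gaussian smoothings. These also lie in $\langle\Gamma\rangle$.

By Theorem 3 we may thus consider a positive density proportional to $e^{-V}$ on $\mathbb R$, of roughness at most $8+\varepsilon$. Translate and rescale so that $\min V=V(0)=0$ and $\delta(0,1)=\varepsilon$. For integers $j$ put $d_j=\delta(j,1)$, so that $\delta(j,2)=d_{j-1}+2d_j+d_{j+1}$.

There is an absolute constant $C_1$ such that, with $\eta=C_1\varepsilon\le1$,

$$-\log\big(1-(8+\varepsilon)(e^{d/2}-1)\big)\le(4+\eta)d\qquad(0\le d\le10\varepsilon).$$

By (2) and (12) with $h=\pm1$,

$$2d_{j\pm1}+d_{j\pm2}\le(3+\eta)\,d_j\qquad\text{whenever }d_j\le10\varepsilon. \tag{13}$$

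Suppose $d_j\le2\varepsilon$. Then $d_{j+2}\le8\varepsilon$, so (13) applies at both $j+2$ and $j$:

$$2d_{j+1}+d_j\le(3+\eta)d_{j+2}\le(3+\eta)\big((3+\eta)d_j-2d_{j+1}\big).$$

This rearranges to $d_{j+1}\le(1+\eta/2)d_j$. The same bound holds for $d_{j-1}$.

Induction outward from $d_0=\varepsilon$ gives $d_j\le\varepsilon e^{\eta|j|/2}\le2\varepsilon$ for $|j|\le1/\eta$. Applying the bound inward then gives $d_j\ge\varepsilon e^{-\eta|j|/2}$. In this range, therefore, $|d_j-\varepsilon|\le\varepsilon\eta|j|$ and $d_j\ge\varepsilon/2$.

We have $0\le V(1)\le\varepsilon$ and $V(j)=jV(1)+\sum_{i=1}^{j-1}(j-i)d_i$. For $0\le j\le1/\eta$ it follows that

$$V(j)=\tfrac12\varepsilon j^2+O(\varepsilon j+\varepsilon^2j^3),\qquad V(j)\ge\tfrac14\varepsilon j(j-1).$$

The same estimates hold for $V(-j)$. Put $t=\sqrt\varepsilon\,x$ and $T=\sqrt\varepsilon\lfloor1/\eta\rfloor$, which is of order $\varepsilon^{-1/2}$. Since $V$ is monotone between consecutive integers,

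$$V=\tfrac12t^2+O\big(\sqrt\varepsilon\,(1+|t|^3)\big),\qquad V\ge\tfrac18t^2-1\qquad(|t|\le T).$$

For $|t|>T$, convexity gives $V\ge|t|$. Hence $\int|e^{-V}-e^{-t^2/2}|\,dt=O(\sqrt\varepsilon)$, and normalization gives the bound.

If $\kappa(f)=8$, every variable in the belief space is normal, so $f$ is Gaussian. The converse was shown before Theorem 3. ∎

## 7. INEQUALITY CONSTRAINTS AS LIMITS

Gaussian belief functions can be certain of equations but not of inequalities. We now ask when a larger calculus can be certain of an inequality.

**Lemma 2.** Let $\mathcal C$ be a calculus. Let $\Psi_k$ be finite products of two-point profiles of its members, with $\limsup\Psi_k(\frac12)\le\theta<\infty$ and $\Psi_k(2)\to0$. Then $\mathcal C$ contains a function $g$ on $\mathbb R$ that vanishes outside $[-1,2]$, with $1\le g\le\theta^4$ on $[0,1]$ and $g\le1$ elsewhere.

*Proof:* Let $\Phi$ be the profile of $f\in\mathcal C$ at $x,y$, and let $\tau>0$. Consider the Gaussian belief function on $(z,s)$ that is certain of $z=x+s(y-x)$ and gives $s$ a density proportional to $(f(x)/f(y))^se^{-\tau s^2}$. Combine it with $f(z)$ and marginalize on $s$. This shows that $\Phi(s)e^{-\tau s^2}\in\mathcal C$.

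By combination and reflection, $\mathcal C$ contains

$$g_k(s)=\Psi_k(s)\,\Psi_k(1-s)\,e^{-(s^2+(1-s)^2)/k}.$$

The concave function $\log\Psi_k$ vanishes at $0$ and $1$. Therefore $1\le\Psi_k\le\Psi_k(\frac12)^2$ on $[0,1]$, and $\Psi_k\le1$ elsewhere. Also $\Psi_k(s)\le\Psi_k(2)^{s-1}$ for $s\ge2$.

The $g_k$ are unimodal and uniformly bounded, so a subsequence converges pointwise by Helly's theorem. For large $k$ these bounds give an integrable majorant, so the convergence is also in $L^1$. The upper semicontinuous version of the limit is the required $g$. ∎

Define

$$w(\Gamma)=\lim_{\eta\downarrow0}\ \inf\{m:\ b\le\eta\},$$

where $(m,b)$ ranges over the values (1) for members of $\Gamma$, and $\inf\emptyset=\infty$. This number measures how much a density must bend before it can fall to zero.

**Theorem 5.** Suppose $\kappa(\Gamma)<\infty$. Then $w(\langle\Gamma\rangle)=w(\Gamma)$. Moreover, $\langle\Gamma\rangle$ has a member whose domain is not an affine subspace if and only if $w(\Gamma)<\infty$.

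*Proof:* Put $K=\kappa(\Gamma)$. By (2), $w(\Gamma)>1$. Fix $1<\theta<w(\Gamma)$. There is $\eta>0$ such that $m<\theta$ implies $b>\eta$ for all profiles of members of $\Gamma$. We may assume the same for Gaussian profiles, for which $b=m^{-8}$. Any of these profiles with $m<\theta$ satisfies

$$\log\frac1b\le\frac{1-b}{\eta}\le\frac{K(m-1)}{\eta}\le\frac{K\theta}{\eta}\log m.$$

If a product of such profiles has $m<\theta$, so does each factor. Summing the last inequality over the factors shows that the product has $b\ge\eta':=\theta^{-K\theta/\eta}$. Thus the law

$$\Phi(\tfrac12)+(\theta/\eta')\,\Phi(2)\ge\theta$$

holds on $\mathcal M_2(\Gamma)$. By Theorem 2 it holds throughout $\langle\Gamma\rangle$, so $w(\langle\Gamma\rangle)\ge\theta$. This proves $w(\langle\Gamma\rangle)\ge w(\Gamma)$. The reverse inequality follows from $\Gamma\subseteq\langle\Gamma\rangle$.

If the domain of a member is not an affine subspace, it has a relative boundary point. Take $x$ in the relative interior, and take $y$ close to that point on the segment joining them. Then $b=0$, so $w(\Gamma)<\infty$. Conversely, if $w(\Gamma)<\infty$, Lemma 2 supplies a member whose domain is a bounded nondegenerate interval. ∎

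By (11), the gamma distribution of shape $\alpha+1$ has $w=(9/8)^{\alpha/2}$. So it does not generate any log-concave gamma distribution of smaller shape. By Example 2, $e^{-|x|^p}$ has $w=\infty$ for $1<p<\infty$, so it generates no inequality constraint at all.

## 8. LOCAL COMPUTATION OF LOG-CONCAVE BELIEF FUNCTIONS

The Shafer–Shenoy axioms hold for our belief functions whenever the combinations are defined. Combination is a product, and marginalization is an image, so commutativity, associativity and consonance are immediate.

For distributivity, note that inside its domain the marginal of $f(x,y)$ at $x$ is the integral of $f(x,\cdot)$ over the fibre of the affine hull of $\operatorname{dom}f$. The fibre is taken modulo the no-opinion directions lying in it. Multiplication by $g(x)$ changes neither the fibre nor these directions, and $g(x)$ comes out of the integral.

Join-tree propagation can therefore be carried out inside any calculus. Let $\mathcal R_K$ be the class of belief functions of roughness at most $K$.

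**Theorem 6.** For log-concave linear belief functions the following hold.

(1) The classes $\mathcal R_K$, $8\le K<\infty$, form a strictly increasing chain of calculi, and $\mathcal R_8$ is the Gaussian calculus.

(2) A nonempty set $\Gamma$ is universal if and only if $\kappa(\Gamma)=\infty$.

(3) Every calculus either contains all log-concave linear belief functions or lies in some $\mathcal R_K$.

*Proof:* Part (1) follows from Theorem 3, Example 1 and Theorem 4. Part (3) is part (2) applied to a calculus.

For (2), the uniform distribution on an interval has a profile with $m=1$ and $b=0$, so its roughness is infinite. By Theorem 3 it is not in $\langle\Gamma\rangle$ when $\kappa(\Gamma)<\infty$.

Now suppose $\kappa(\Gamma)=\infty$. For each $k\ge1$, some member of $\Gamma$ has a profile $\Phi_k$ with $1-b_k>k^2(m_k-1)$. Put

$$N_k=\Big\lceil\frac{k}{1-b_k}\Big\rceil,\qquad\Psi_k=\Phi_k^{N_k}.$$

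Then

$$\Psi_k(2)\le e^{-N_k(1-b_k)}\le e^{-k},\qquad\log\Psi_k(\tfrac12)\le N_k(m_k-1)\le\frac{k+1}{k^2}.$$

Lemma 2 with $\theta=1$ gives a compactly supported $g\in\langle\Gamma\rangle$ with $g\le1$ and with $g=1$ on $[0,1]$. The combinations $g^N$ converge in $L^1$ to the indicator of the interval $\{g=1\}$. So $\langle\Gamma\rangle$ contains a uniform distribution on an interval.

Vacuous extension gives the indicator of every slab between two parallel hyperplanes. Combination then gives the indicator of every bounded polytope with nonempty interior.

Let $f_0=e^{-V}$ be any core on $\mathbb R^d$. Choose an increasing sequence of such polytopes $P_k$ inside the epigraph $\{(u,t):t\ge V(u)\}$, whose union contains its interior. The function $e^{-t-t^2/k}$ is Gaussian in $t$, so

$$\mathbf 1_{P_k}(u,t)\,e^{-t-t^2/k}\in\langle\Gamma\rangle.$$

By monotone convergence, the marginals on $u$ converge in $L^1$ to

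$$\int_{V(u)}^\infty e^{-t}\,dt=f_0(u).$$

Hence $f_0\in\langle\Gamma\rangle$. Adding certain and no-opinion coordinates as in (3) gives every belief function. ∎

**Example 3.** A log-concave density $e^{-V}$ on $\mathbb R$ is universal by itself in each of the following cases.

(a) *$V$ has a corner at an interior point $y$.* For $x=y+h$ with small $h>0$, we have $1-b\ge ch$ for some $c>0$, while $m-1=o(h)$.

(b) *$V$ is affine on an interval.* Base points in a maximal such interval, with $2y-x$ beyond its end, give $m=1$ and $b<1$.

(c) *The density has a positive limit at an end of its support.* Suitable base points near that end give $b=0$ and $m\to1$.

(d) *$V$ has an affine asymptote, say at $+\infty$.* Subtract the asymptote, and fix $z$ with $V(z)>0$. For $x=2y-z$ and $y\to\infty$, we get $m\to1$ and $b\to e^{-V(z)}<1$.

Thus each of the Laplace, Huber, exponential, truncated normal, logistic and Gumbel distributions is universal. No finite set of the distributions in Examples 1 and 2 is universal, however many copies and hidden variables are used.
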